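\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Z}{\mathbf{Z}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\ar}{ar}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Power-law correlations in an open set of PEPS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Generic tensor network states, Decay of correlations, Renormalization, Self-simulating tilings.}

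\begin{document}

\begin{abstract}
Almost every translation-invariant matrix product state has a finite correlation length, and results on random projected entangled pair states (PEPS) suggest that criticality requires fine-tuning in dimension $2$ as well. We show that it does not. For every large enough bond dimension $D$ and every physical dimension $d\geq D^4$, there is a non-empty open set of injective tensors, subject to no symmetry constraint, whose translation-invariant PEPS on the square lattice are critical. Their two-point functions are the sum of an almost periodic term and a remainder bounded by a power law, and this power law is attained by a $1$-site observable along a geometric sequence of distances. The exponent is constant on the open set, and the parent Hamiltonian is gapless. In these dimensions, a Gaussian random PEPS is therefore critical with positive probability. The proof constructs an attracting fixed point of an exact renormalization map, out of a self-simulating tiling whose coarse variables are hidden from local perturbations by secret sharing. It also yields a classical finite-range model in dimension $2$ with uncountably many non-periodic Gibbs measures at every low enough temperature.
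\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Motivations} \hfill\par\smallskip

Lancien and P\'erez-Garc\'{\i}a \cite{LPG} asked which properties of a translation-invariant tensor network state should be regarded as generic and which as exceptional. The two properties they had mainly in mind are exponential decay of correlations and a spectral gap for the parent Hamiltonian. For matrix product states the qualitative answer is known: both hold outside a set of tensors of measure zero \cite{FNW}.

For PEPS both can fail, even when the tensor is injective. The standard example encodes the Ising model at its critical temperature \cite{VWPC}, and an arbitrarily small change of temperature destroys its criticality. The evidence on typical tensors points the same way as in dimension $1$. It is proved in \cite{LPG} that a Gaussian tensor with $d\geq D^{26+\epsilon}$ has both properties with probability at least $1-e^{-cD^4}$ for large $D$. Related results for nearly isometric tensors appear in \cite{Mid}, and replica computations and numerics indicate short-range correlations for random PEPS well beyond this regime \cite{Gon}.

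None of this tells us whether the remaining event has probability zero. A robust failure of clustering is to be expected from spontaneous breaking of translation symmetry, as in an antiferromagnet, but correlations then still decay exponentially within each phase. The substantial question concerns the correlations that remain once long-range order is subtracted. \emph{Can they follow a power law for a set of tensors of positive measure?} We prove that they can, on an open set.

\subsection{The model} \hfill\par\smallskip

We identify a site $x\in\Z^2$ with the unit square $x+[0,1]^2$, and its bonds with the sides of this square. All distances are in the supremum norm, and $e_1=(1,0)$. A $1$-site tensor is a linear map
\[ \chi:(\C^D)^{\otimes4}\longrightarrow\C^d \, , \]
and it is called injective if this map is. The PEPS on the $N\times N$ torus is obtained by putting the vector $\sum_c\ket{cc}$ on each bond and applying the same $\chi$ at each site. On a square $V$ of sites, leaving the boundary bonds open, the same contraction defines a map $\Gamma_V$ from the boundary bond space to the physical space of $V$.

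A local observable is a Hermitian operator with finite support, and $\tau_x$ denotes translation by $x$. For a state $\phi$ we write $\Cov_\phi(X,X')=\phi(XX')-\phi(X)\phi(X')$.

Given a power of two $L$, let $\Omega=\varprojlim(\Z/L^k\Z)^2$. This compact group is torsion-free and contains $\Z^2$ densely. Its elements are written $a=\sum_{k\geq0}a_kL^k$, with digits $a_k\in\{0,\ldots,L-1\}^2$. Under the Haar measure $da$ the digits are independent and uniform. One should think of $a$ as the position of the origin relative to a sequence of nested grids of mesh $L,L^2,\ldots$

\subsection{Main results and relation to earlier work} \hfill\par\smallskip

\begin{theorem} \label{th:main}
Let $L$ be a large enough power of two and set $\alpha=6/\log_2L$. There is $D_0=D_0(L)$ such that, for all $D\geq D_0$ and $d\geq D^4$, there are a non-empty open set $\mathcal U$ of injective tensors and a $1$-site observable $\hat S$ with the following properties. For every $\chi\in\mathcal U$:
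\begin{enumerate}
\item As $N\to\infty$, the normalized PEPS on the $N\times N$ torus converges on local observables to a state $\omega$.
\item For all local observables $X,X'$,
\[ \omega(X\,\tau_yX')=b(y)+r(y) \, , \qquad |r(y)|\leq C(1+|y|)^{-\alpha} \, , \]
where $b$ is a uniform limit of periodic functions and $C$ depends on $X,X'$. For $X=X'=\hat S$, there is $c>0$ such that
\[ |r(y)|\geq c\,|y|^{-\alpha} \quad\text{for all } y=L^ke_1,\ k\geq1 \, . \]
\item One has $\omega=\int_\Omega\omega_a\,da$ and $r(y)=\int_\Omega\Cov_{\omega_a}(X,\tau_yX')\,da$, for pairwise distinct states $\omega_a$ such that
\[ \omega_a\circ\tau_x=\omega_{a+x} \quad\text{and}\quad |\Cov_{\omega_a}(X,\tau_yX')|\leq C(1+|y|)^{-\alpha/3} \, . \]
\item The spectral gap of the parent Hamiltonian on the $N\times N$ torus tends to $0$. Moreover, no $\omega_a$ is a gapped ground state, in the sense of Theorem \ref{th:clustering}, of any bounded finite-range interaction.
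\end{enumerate}
\end{theorem}

The set $\mathcal U$ is open in the space of all complex tensors. The splitting in (2) is unique, because an almost periodic function which tends to $0$ vanishes. Thus (2) says that a power law survives the removal of long-range order, and (4) says that the symmetry-broken states $\omega_a$ are themselves gapless. Since a Gaussian measure charges every open set, the random PEPS of \cite{LPG} has all these properties with positive probability when $D\geq D_0$ and $d\geq D^4$ (Corollary \ref{cor:random}).

Three restrictions should be kept in mind. The constant $D_0$ is enormous. The perturbed tensor must be the same at every site. Finally, the scale invariance of these states is discrete and comes with non-periodic long-range order, unlike that of a conformal critical point.

To our knowledge, no open set of critical PEPS was known. The available stability results concern gapped PEPS \cite{CMPS,Mid}, and the rigorous tensor renormalization of Kennedy and Rychkov \cite{KR1,KR2} concerns the high and low temperature fixed points, whose correlation length is zero. The Kosterlitz--Thouless phases established in \cite{FS} occur in models with an internal symmetry. Critical phases needing no such symmetry have been predicted by field-theoretic arguments \cite{Bak,PMN}, through mechanisms different from ours.

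Our argument also has a classical consequence (Corollary \ref{cor:classical}). There is a translation-invariant interaction on $\Z^2$, with finite range and finitely many local states, that has uncountably many non-periodic Gibbs measures and no periodic extremal one at all low temperatures. Whether such a lattice quasicrystal exists is an old question, see \cite{Mie}. Non-periodic order at positive temperature was obtained for interactions of infinite range in \cite{vEM,vEMZ}, and Taati has described a finite-range example in dimension $4$.

Let us describe the proof and the origin of its ingredients. We start from a classical tiling model, turned into a PEPS as in \cite{VWPC,Sca}. The tiles assemble into $L\times L$ blocks that behave like the tiles themselves, and small holes in a tiling can be filled in a unique way. Both features are taken from Durand, Romashchenko and Shen \cite{DRS}, who build on G\'acs \cite{Gac}. They protect a tiling against independent errors, but this is not enough here. A perturbation of the tensor also changes the weights of correct tiles, and a slight preference for one block over another can be amplified at every scale. We prevent this by splitting every bit processed inside a block into random shares, in the manner of the private circuits of Ishai, Sahai and Wagner \cite{ISW}. An isolated defect then only multiplies the weight of a block by a constant, which we remove by an extraction step of the kind used by Brydges and Yau \cite{BY}. One bit per block is deliberately left visible, and it carries the power law.

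The position of the grid of blocks cannot be hidden, so there are contours separating differently placed grids, as in Pirogov--Sinai theory \cite{PS}. We handle them by never changing coordinates: at every scale, blocks are squares that may sit anywhere in $\Z^2$. Translation invariance gives them all the same free energy per unit area, and this factors out exactly.

Section \ref{sec:tiling} constructs the tiling and Section \ref{sec:rg} proves that it is stable under renormalization. Section \ref{sec:peps} deduces parts (1)--(3) of Theorem \ref{th:main}. Part (4) and the corollaries are in Section \ref{sec:implications}.

\subsection{A few known results} \hfill\par\smallskip

\begin{theorem}[Parent Hamiltonian \cite{PVCW}] \label{th:parent}
The PEPS of an injective tensor on a torus is the unique ground state of its parent Hamiltonian, which is a translation-invariant sum of nearest-neighbour projectors.
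\end{theorem}

\begin{theorem}[Exponential clustering \cite{HK,NS}] \label{th:clustering}
Let $\phi$ be a ground state of a bounded finite-range interaction, on a torus or on $\Z^2$. Assume that it is gapped, meaning that the Hamiltonian (on $\Z^2$, the GNS Hamiltonian of $\phi$) has a simple lowest eigenvalue, at distance at least $\Delta>0$ from the rest of the spectrum. Then all $1$-site observables of norm at most $1$ satisfy $|\Cov_\phi(\tau_xX,\tau_yX')|\leq Ce^{-c|x-y|}$, where $C,c>0$ depend only on $\Delta$ and on the range and strength of the interaction.
\end{theorem}

We also use two textbook facts about computation \cite{Sip}. First, $T$ steps of a fixed Turing machine are simulated by a $T\times T$ tableau of copies of a fixed Boolean circuit. Second (Kleene's recursion theorem), for any algorithm $f$ with two arguments there is a program $\pi$ that computes $f(\pi,\cdot)$, with polynomial overhead in time.

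Throughout the paper we fix the numerical constants
\[ M=600 \, , \qquad t=1000 \, , \qquad w=3t \, , \]
and $L$ is a power of two much larger than all three.

\section{A self-simulating tiling with hidden coarse variables} \label{sec:tiling}

\subsection{Hiding a gate} \hfill\par\smallskip

A \emph{gate} is a subset of $\{0,1\}^4$, viewed as a constraint on four bits written on the sides of a square cell. An \emph{array} assigns a gate to each cell of a part of the square lattice, and a \emph{solution} assigns bits to the sides of these cells so that all gates are satisfied. Wires, crossings, fan-outs, constants, free ends and Boolean operations are all gates, unused sides being forced to $0$. The gate $\{0000\}$ is called blank. A \emph{window} is a $w\times w$ square of cells.

\begin{lemma} \label{lem:mask}
There are a power of two $G$ and, for each gate $g$, a $G\times G$ array $\hat g$ with the following properties.
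\begin{enumerate}
\item[(a)] Within distance $w$ of its boundary, $\hat g$ is blank except for nine straight wires perpendicular to each side. Their positions are the same for all $g$ and for opposite sides, and they are more than $2w$ away from one another and from the corners. We call their bits the \emph{shares}, and the sum modulo $2$ of the shares on a side its \emph{parity}.
\item[(b)] An assignment of the shares extends to exactly two solutions if the four parities satisfy $g$, and to none otherwise.
\item[(c)] In a uniformly random solution with prescribed parities, the law of the bits in any window does not depend on these parities.
\end{enumerate}
\end{lemma}

\begin{proof}
The indicator function of the complement of $g$ is a polynomial of degree at most $4$ over $\Z/2\Z$. Replace each of its variables by a sum of nine shares. The constraint becomes $y_1+\cdots+y_q=0$, where each $y_i$ is a constant or a product of at most four shares. Compute each $y_i$ separately from copies of the shares. Then introduce bits $r_i$, $i\in\Z/q\Z$, subject to $r_i=r_{i-1}+y_i$. These equations have two solutions if $\sum_iy_i=0$ and none otherwise, which gives (b).

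Draw this circuit in the plane so that the wires $r_i$ form a loop which does not cross itself. Magnify the drawing until (a) holds and each window only meets wires incident to a single gate, crossings and bends included. The bits in a window are then a function of at most eight shares and at most one $r_i$. Given the parities, any eight shares are independent and uniform, and each $r_i$ is uniform and independent of all the shares. This gives (c).
\end{proof}

\subsection{The fixed point} \hfill\par\smallskip

An \emph{address} is an element $p$ of $(\Z/L\Z)^2$. Let $\Sigma=\{3L/8,\ldots,5L/8-1\}^2$ and
\[ s(p)=(-1)^{p_1+p_2}\ \text{ if } p\in\Sigma \, , \qquad s(p)=0\ \text{ otherwise.} \]
So $\Sigma$ contains a fraction $1/16$ of the addresses, and $s$ takes the values $1$ and $-1$ equally often. The sign of a bit $\beta$ is $(-1)^\beta$.

Let $\mathbf g$ be an $L\times L$ array, extended periodically to the plane. The \emph{view} from a cell is the $(2t+1)\times(2t+1)$ square of cells centred at it. A \emph{local solution} is an address $p$ together with a solution of $\mathbf g$ on the view from $p$. It assigns a \emph{colour} to each side of the central cell. This colour consists of the position of the side modulo $L$, and of the bits lying in the views from both cells that the side separates.

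We write colours as strings in $\cC=\{0,1\}^m$, with $m=2\log_2L+O(1)$. A quadruple $\sigma\in\cC^4$ is \emph{valid} if it comes from a local solution, which it then determines. In particular it determines an address $p(\sigma)$, and the sign $v(\sigma)$ of the bit on the left side of the central cell. For a \emph{spin} $S=\pm1$, set
\begin{equation} \label{eq:A}
A(\sigma,S)=\frac{2+s(p(\sigma))\,v(\sigma)\,S}{4}\ \text{ if $\sigma$ is valid,} \qquad A(\sigma,S)=0\ \text{ otherwise.}
\end{equation}
The weight $A$ depends on $\mathbf g$. We now choose $\mathbf g$ so that it computes $A$.

\begin{proposition} \label{prop:fixed}
For every large enough power of two $L$, there are an $L\times L$ array $\mathbf g$ and integers $\kappa,\mu\geq1$ such that the following holds.
\begin{enumerate}
\item[(a)] Within distance $w$ of its boundary, $\mathbf g$ consists of blanks and straight wires, spaced as in Lemma \ref{lem:mask}(a). Each $c\in\cC$ has $\mu$ \emph{encodings}, which are assignments of bits to the wires crossing a side. Different colours have no encoding in common.
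\item[(b)] In every solution, the four sides carry encodings, and the left sides of the cells of $\Sigma$ all carry the same bit, whose sign we call the spin of the solution. The number of solutions with spin $S$ and prescribed encodings of $\sigma\in\cC^4$ is $\kappa A(\sigma,S)$.
\item[(c)] Place finitely many copies of $\mathbf g$ on squares of a grid, and draw uniformly a joint solution in which each copy has prescribed colours and spin. The law of the bits in a window does not depend on the colours. It does not depend on the spins either, except on the spin of a copy whose central square $[L/4,3L/4]^2$ the window meets.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that a program $\pi$, on input $(L,p)$, outputs the gate at address $p$ of some array, and let $A_\pi$ be the corresponding weight. There is a fixed deterministic Turing machine which, given $\pi,L,\sigma,S$ and $j\in\{0,1,2,3\}$, accepts if and only if $j<4A_\pi(\sigma,S)$. It calls $\pi$ once for each cell of a view. Its running time is therefore polynomial in $|\pi|$, $\log L$ and the running time of $\pi$.

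We first build a \emph{logical} array of side $L/G$, from which the central square of side $L/2G$ is left out. It contains the tableau for $\lfloor\sqrt L\rfloor$ steps of this machine, with the output constrained to be `accept'. The inputs $\pi$ and $L$ are constants, and the inputs $j$ and $S$ are free. The bits of $\sigma$ are wired to $m$ consecutive edges on each of the four sides, at the same positions on opposite sides. The bit encoding $S$ is wired to the border of the central square. All other cells are blank. For fixed $\pi$ and large $L$ this fits, with a bounded number of bends in each wire. If the machine halts in time, the logical array has exactly $4A_\pi(\sigma,S)$ solutions with given $\sigma$ and $S$.

Next we replace each logical gate $g$ by the array $\hat g$ of Lemma \ref{lem:mask}. The wires entering the central square end freely, except for the nine shares of the spin bit. These are added up, and fan-outs copy their sum to the left sides of the cells of $\Sigma$. This produces an $L\times L$ array.

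The gate at address $p$ of this array is a function $f(\pi,L,p)$, defined arbitrarily when the layout does not fit. It can be computed in time polynomial in $|\pi|+\log L$ without running $\pi$: one only has to locate $p$ relative to a periodic tableau, $O(m)$ explicit wires and the central square. By the recursion theorem, some program $\pi$ computes $f(\pi,\cdot,\cdot)$ in time polynomial in $\log L$. For this $\pi$ and large $L$, the machine halts within $\lfloor\sqrt L\rfloor$ steps. Let $\mathbf g$ be the resulting array, so that $A=A_\pi$.

An encoding of $c$ is an assignment of shares along a side whose parities spell $c$ on the $m$ chosen logical edges and vanish on the others. This gives (a). By Lemma \ref{lem:mask}(b), every logical solution lifts to the same number of solutions with prescribed encodings on the boundary, which gives (b).

For (c), condition on the whole logical solution. The shares on distinct logical edges are then independent, and uniform subject to their parities. A window inside one array $\hat g$ is covered by Lemma \ref{lem:mask}(c). A window meeting a central square sees only functions of the shares on its border, whose parities are $0$ or the spin bit. Any other window sees at most one share.
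\end{proof}

From now on $L$, $\mathbf g$ and $A$ are fixed. A \emph{colouring} of a set of cells assigns colours to their sides so that every cell is valid. Neighbouring cells then have consecutive addresses. A \emph{block} is a coloured $L\times L$ square of cells whose lower left cell has address $(0,0)$.

The local solutions of the cells of a block agree on their overlaps. The bits they see outside the block are determined by those inside, by Proposition \ref{prop:fixed}(a). Hence blocks are in bijection with solutions of $\mathbf g$. The $L$ colours along a side of a block determine the encoding on that side and are determined by it. We call such a sequence of $L$ colours a \emph{codeword} of the encoded colour.

\subsection{Filling small holes} \hfill\par\smallskip

\begin{lemma} \label{lem:hole}
Let $Y$ be a finite union of $L\times L$ squares of one grid, with a prescribed codeword on each of their sides lying in $\partial Y$. Let $H$ be a rectangle of cells with sides at most $t$. Then every colouring of $Y\setminus H$ that agrees with the codewords extends to exactly one colouring of $Y$ that agrees with them. In this colouring all squares of $Y$ are blocks.
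\end{lemma}

\begin{proof}
Extend the colouring to a collar of width $t+1$ around $Y$, using blanks and the straight wires specified by the codewords. The union of $Y$ and the collar, with $H$ removed, connects every remaining cell to the collar. So all addresses are those of the grid.

Consider a side $e$ of a cell of $Y$. The cells whose view contains $e$ form a rectangle with sides at least $2t+1$, inside the union of $Y$ and the collar. Removing $H$ leaves this rectangle non-empty and connected. Neighbouring cells agree on the bits that they both see, so $e$ receives a well-defined bit. If $e\subset\partial Y$, this bit is the one prescribed by the codeword, since some collar cell outside $H$ sees it. Every gate of $Y$ lies in the view from a cell outside $H$, and is therefore satisfied.

We have obtained a solution on $Y$. The corresponding colouring extends the given one, and any extension must carry the same bits.
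\end{proof}

\section{Stability of the tiling under renormalization} \label{sec:rg}

\subsection{Setting and strategy} \hfill\par\smallskip

Let $\ell\geq1$ be an integer. An \emph{$\ell$-grid} is a translate, by a vector of $\Z^2$, of the family of closed squares $\ell y+[0,\ell]^2$, $y\in\Z^2$. An \emph{$\ell$-region} is a connected finite union $W$ of sites such that the closure of each component of $\R^2\setminus W$ is a union of squares of one $\ell$-grid. Different components may use different grids. These squares are the \emph{outer squares} of $W$, and their sides lying in $\partial W$ are the \emph{ports} of $W$. The \emph{size} $|W|$ is the area of the $\ell$-neighbourhood of $W$, divided by $\ell^2$. Note that an $L\ell$-region is also an $\ell$-region.

A \emph{mosaic} of $W$ is a set, possibly empty, of squares of side $\ell$ with integer corners contained in $W$, called \emph{tiles}. Tiles must have disjoint interiors, and a tile that shares a segment with another tile or with an outer square must share a whole side with it. The \emph{islands} are the connected components of the closure of the part of $W$ not covered by tiles. Tiles and islands together are the \emph{pieces}. The ports of the mosaic are the ports of $W$ and the sides of the tiles.

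\begin{lemma} \label{lem:geometry}
Let $W$ be an $\ell$-region.
\begin{enumerate}
\item[(a)] Distinct ports of a mosaic meet only at common endpoints. Every island is an $\ell$-region, whose ports are ports of the mosaic.
\item[(b)] $W$ has at most $(1+\ell^2)^{|W|}$ mosaics, each with at most $|W|$ tiles and $4|W|$ ports. Its diameter is at most $|W|\ell$.
\item[(c)] The $2L\ell$-neighbourhood of $W$ has area at most $100(1+|W|/L)(L\ell)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A square that touches an interior point of a port shares a segment with it, hence the whole port. This gives the first claim, and shows that the boundary of an island $I$ is a union of ports. Since $I$ is compact and connected, each component of its complement has a connected boundary. The ports forming this boundary thus all lie on one $\ell$-grid.

(b) At most $|W|$ squares of a given $\ell$-grid meet $W$. Each of them, taken half-open, contains the lower left corner of at most one tile. Every port is a side of a tile or of an outer square, and these are disjoint squares in the $\ell$-neighbourhood of $W$. The bound on the diameter follows from connectedness.

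(c) Take a maximal $L\ell$-separated subset of $W$, with $q$ points. If $q\geq2$, then $W$ joins each of these points to the boundary of the ball of radius $L\ell/2$ around it. So the $\ell$-neighbourhood of $W$ has area at least $L\ell^2/2$ in each of these balls. Hence $q\leq1+2|W|/L$ in all cases, and $q$ squares of side $6L\ell$ cover the $2L\ell$-neighbourhood.
\end{proof}

A \emph{model at scale $\ell$} is a pair $(u,K)$. It gives a function $u_Q:\{\pm1\}\to\C$ for each square $Q$ of each $\ell$-grid, and a complex function $K(I,\cdot)$ of the colours of the ports of $I$ for each $\ell$-region $I$. For colours $\sigma$ on the ports of a region $W$, set
\begin{equation} \label{eq:Z}
Z(W,\sigma)=\sum_{\text{mosaics of }W}\ \sum_{\text{colours, spins}}\ \prod_{\text{tiles }Q}A(\sigma_Q,S_Q)\,u_Q(S_Q)\prod_{\text{islands }I}K(I,\sigma_I) \, .
\end{equation}
The inner sum is over the colours of the remaining ports and the spins of the tiles. Only valid tiles contribute, so tiles play the role of the cells of Section \ref{sec:tiling}, and in particular they have addresses. The model is \emph{$\epsilon$-small} if
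\[ |u_Q-1|\leq1/2 \quad\text{and}\quad |K(I,\cdot)|\leq\epsilon^{M+|I|} \quad\text{for all } Q,I \, . \]

Two pieces of notation relate consecutive scales. If $Q$ is the square of side $\ell$ at position $p$ within a square of side $L\ell$, put
\begin{equation} \label{eq:bar}
\bar u_Q(S')=\sum_{S=\pm1}\frac{2+s(p)SS'}{4}\,u_Q(S) \, .
\end{equation}
If $f$ is a function of the colours of the $\ell$-ports of an $L\ell$-region, let $\cE f$ be the function of the colours of its $L\ell$-ports obtained by applying, on each $L\ell$-port of colour $c$, the sum over the codewords of $c$ multiplied by $\mu^{-1/2}$.

Finally, a \emph{cluster} is a union $Y$ of one to four squares of one $L\ell$-grid that have a common point. Its \emph{centre} is the centre of the intersection of these squares. For a set $P$, we write $\theta(P,Y)$ for the fraction of an infinitesimal disc around this centre that lies in $P$, and $\ar(P)$ for the area of $P$ divided by $(L\ell)^2$.

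\begin{theorem} \label{th:rg}
There is $C=C(L)$ with the following property. Let $(u,K)$ be an $\epsilon$-small model at scale $\ell$, with $\epsilon\leq(2\ell)^{-C}$, and let $|\gamma-1|\leq1/2$. Set $\epsilon'=\epsilon^{5/4}$. Then there is a model $(u',K')$ at scale $L\ell$ such that:
\begin{enumerate}
\item[(a)] $|K'(J,\cdot)|\leq(\epsilon')^{M+|J|}$ for every $L\ell$-region $J$.
\item[(b)] $u'_{Q'}=\gamma^{-1}(1+e_{Q'})\prod_{Q\subset Q'}\bar u_Q$, for functions $e_{Q'}$ with $|e_{Q'}|\leq\epsilon'$.
\item[(c)] For every square $V$ that is an $L\ell$-region, $\cE Z(V,\cdot)=\zeta(V)Z'(V,\cdot)$, where
\[ \zeta(V)=(\gamma\kappa\mu^2)^{\ar(V)}\prod_{Y\text{ centred on }\partial V}(1-c_Y)^{\theta(V,Y)} \]
for numbers $c_Y$, independent of $V$, with $|c_Y|\leq\epsilon'$.
\item[(d)] Each of $u'_{Q'}$, $K'(J,\cdot)$ and $c_Y$ is a continuous function of $\gamma$ and of the weights of the squares and regions contained, respectively, in the $L\ell$-neighbourhood of $Q'$, in that of $J$, and in $Y$. The construction commutes with all translations of $\Z^2$. If $u$, $K$ and $\gamma$ are real, so are $u'$ and $K'$.
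\end{enumerate}
\end{theorem}

The proof has three steps. We first group tiles into blocks. We then show that a single small island acts as a scalar. Finally we move these scalars out of $K$, after which only terms with a large island or with several faults remain. In the rest of this section, $B$ denotes a quantity of the form $(2\ell)^{C}$, where $C$ depends only on $L$ and may increase from line to line. The words `fine' and `coarse' refer to the scales $\ell$ and $L\ell$.

\subsection{Grouping tiles into blocks} \hfill\par\smallskip

For an $L\ell$-region $I'$, let $Z^\circ(I',\cdot)$ be the part of the fine sum \eqref{eq:Z} in which no $L^2$ tiles form a block. Define a coarse model by
\[ \hat u_{Q'}=\gamma^{-1}\prod_{Q\subset Q'}\bar u_Q \, , \qquad \hat K(I',\cdot)=(\gamma\kappa\mu^2)^{-\ar(I')}\,\cE Z^\circ(I',\cdot) \, . \]

\begin{lemma} \label{lem:block}
For $V$ as in Theorem \ref{th:rg}, $\cE Z(V,\cdot)=(\gamma\kappa\mu^2)^{\ar(V)}\hat Z(V,\cdot)$. Moreover, every fine mosaic that contributes to $\hat K(I',\cdot)$ has at least one island, and its islands $I_i$ satisfy
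\begin{equation} \label{eq:size}
|I'|\leq\sum_i100\left(1+|I_i|/L\right) ,
\end{equation}
where $|I'|$ is the coarse size and the $|I_i|$ are fine sizes.
\end{lemma}

\begin{proof}
Consider a coloured fine mosaic of $V$ with codewords on $\partial V$. Two overlapping blocks have a tile in common, so they coincide. Neighbouring tiles have consecutive addresses, so a block that shares a segment with another block, or with a coarse outer square, shares a whole side with it. Hence the blocks form a coarse mosaic of $V$. Conversely, take a coarse mosaic, fill its tiles with blocks, and fill its islands with coloured fine mosaics containing no block, with matching colours. This gives a coloured fine mosaic whose blocks are exactly the given coarse tiles. The correspondence is bijective.

In a block of spin $S'$, summing over the spin of a tile $Q$ gives the factor $\bar u_Q(S')$, by \eqref{eq:A}. By Proposition \ref{prop:fixed}(b), the total weight of the blocks on $Q'$ with prescribed codewords of $\sigma'$ is therefore
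\[ \gamma\kappa\sum_{S'}A(\sigma',S')\,\hat u_{Q'}(S') \, . \]
This does not depend on which codewords of $\sigma'$ are prescribed.

Every coarse port inside $V$ has a block on at least one side. So the sum over its fine colours has the form $\sum_\beta f(\beta)f'(\beta)$, where $f$ is constant on the codewords of each colour and vanishes elsewhere. Such a sum equals $\sum_c\cE f(c)\,\cE f'(c)$. We may thus apply $\cE$ to each coarse piece separately, which multiplies the weight of a block by $\mu^2$. The areas of the pieces add up to that of $V$, whatever grids they lie on, and the identity follows.

Now take a coloured fine mosaic contributing to $\hat K(I',\cdot)$. Subdivide the coarse outer squares of $I'$ and give the resulting fine squares their natural addresses. These are consistent with the codewords on $\partial I'$. The address of a tile $Q$ determines a square $Q'\supset Q$ of side $L\ell$. If $Q'$ met no island, it would be covered by fine squares with consecutive addresses. It would then be a block or a coarse outer square, and both are excluded. So $I'$ lies within distance $L\ell$ of its islands, and \eqref{eq:size} follows from Lemma \ref{lem:geometry}(c).
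\end{proof}

\subsection{Computing the first-order terms} \hfill\par\smallskip

Let $\hat K_1(I',\cdot)$ be the part of $\hat K(I',\cdot)$ coming from fine mosaics that have exactly one island, this island having size less than $t$.

\begin{lemma} \label{lem:first}
$\hat K_1(I',\cdot)$ vanishes unless $I'$ is a cluster. For a cluster $Y$,
\begin{equation} \label{eq:first}
\hat K_1(Y,\sigma')=\sum c_Y\prod_{Q'\subset Y}A(\sigma'_{Q'},S_{Q'})\,\hat u_{Q'}(S_{Q'}) \, , \qquad |c_Y|\leq B\epsilon^M \, ,
\end{equation}
where the sum is over the spins of the squares of $Y$ and the colours of their common sides. If $Y$ is a single square, $c_Y$ is a function of its spin only. Otherwise $c_Y$ is a constant.
\end{lemma}

\begin{proof}
Let $I$ be the island, let $U$ be the unbounded component of its complement, and let $\bar I=\R^2\setminus U$. The diameter of $\bar I$ is at most $t\ell$. Give addresses to the outer squares of $I'$ as in the previous proof. The fine squares in $U$ are connected through their sides, so they lie on one $\ell$-grid, and their addresses determine one $L\ell$-grid. Every coarse outer square and every block is too large to fit in $\bar I$. It therefore lies in the closure of $U$ and belongs to this grid. A square of this grid inside $I'$ is a block exactly when it does not overlap $\bar I$. Hence the absence of blocks means precisely that $I'$ is the union $Y$ of the squares of the grid that overlap $\bar I$. This union is a cluster, and no condition on the colours remains.

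Fix such $Y$ and $I$. They determine the fine mosaic, since the holes of $I$ are filled by their own grids. Let $H$ be the smallest rectangle containing $\bar I$, which is a union of squares of the fine grid of $Y$. Summing over all colours and spins inside $H\cap Y$ gives a function $f_I$ of the colours on its boundary, with $|f_I|\leq B\epsilon^M$.

By Lemma \ref{lem:hole}, the sum over the remaining colours, and over the codewords on $\partial Y$, is a sum over joint solutions of copies of $\mathbf g$ on the squares of $Y$. Here $f_I$ becomes a function of the bits in one window. Group these solutions according to their coarse colours and spins, and count them with Proposition \ref{prop:fixed}(b). The contribution of $I$ then takes the form \eqref{eq:first}, with $c_Y$ replaced by
\[ c_{Y,I}=\E\left[f_I\mid\text{coarse colours and spins}\right]\prod_{Q\subset H\cap Y}\bar u_Q^{-1} \, . \]
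The last product, over squares of the fine grid of $Y$, compensates for the missing tiles. Its factors have modulus at most $2$.

By Proposition \ref{prop:fixed}(c), $c_{Y,I}$ does not depend on the coarse colours. If $Y$ has several squares, then $H$ meets their sides and is far from their central squares, so $c_{Y,I}$ does not depend on the spins either. There are at most $B$ choices of $I$ by Lemma \ref{lem:geometry}(b), and we set $c_Y=\sum_Ic_{Y,I}$.
\end{proof}

\subsection{Removing the first-order terms} \hfill\par\smallskip

Consider a coarse mosaic. We say that a cluster is \emph{attached} to it in three cases:
\begin{itemize}
\item it is a single square, which is a tile;
\item it consists of two squares with a common side, which is a port;
\item its squares have only a corner in common, which is an endpoint of a port.
\end{itemize}
By Lemma \ref{lem:geometry}(a), the attached clusters centred in a piece $P$ are determined by $P$ alone, together with its being a tile or an island. We may thus define
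\[ \varphi_P=\prod_{Y}(1-c_Y)^{-\theta(P,Y)} \, , \]
the product being over these clusters. The fractions $\theta(P,Y)$ of the pieces of a mosaic of $V$ add up to $\theta(V,Y)$. So, for every mosaic of $V$ and all spins,
\begin{equation} \label{eq:one}
1=\prod_{Y\text{ centred on }\partial V}(1-c_Y)^{\theta(V,Y)}\times\prod_P\varphi_P\times\prod_{Y\text{ not centred on }\partial V}(1-c_Y) \, ,
\end{equation}
where $Y$ runs over attached clusters. The first product involves only the ports of $V$ and does not depend on the mosaic. It is the product meant in Theorem \ref{th:rg}(c).

Insert \eqref{eq:one} into the sum defining $\hat Z(V,\cdot)$ and expand the last product. Each term selects a set $\mathcal Y$ of attached clusters and carries the factor $\prod_{Y\in\mathcal Y}(-c_Y)$. Delete from the mosaic all tiles that are squares of selected clusters, and group the terms according to the resulting mosaic.

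Let us check that the sum in each group factorizes over the new islands. Call \emph{germ} of $Y$ its intersection with a small disc around its centre. An attached cluster is not centred on $\partial V$ exactly when its germ lies in $V$, since $V$ is a square. Near the centre, each square of an attached cluster either is a tile or is covered by an island. So the germ of each selected cluster lies in one new island $J$. Conversely, a cluster whose germ lies in $J$ contains no tile outside $J$. The choices made in different new islands are therefore independent.

This proves Theorem \ref{th:rg}(c), with $u'_{Q'}=\varphi_{Q'}\hat u_{Q'}$ and
\begin{equation} \label{eq:K'}
K'(J,\cdot)=\sum_{\text{mosaics of }J}\ \sum_{\mathcal Y}\ \sum_{\text{colours, spins}}\ \prod_{Y\in\mathcal Y}(-c_Y)\prod_{Q'}A\,u'_{Q'}\prod_{I'}\varphi_{I'}\hat K(I',\cdot) \, .
\end{equation}
Here $\mathcal Y$ runs over the sets of attached clusters with germs in $J$ such that every tile of the mosaic is a square of some $Y\in\mathcal Y$.

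\subsection{Conclusions} \hfill\par\smallskip

\begin{proof}[Proof of Theorem \ref{th:rg}]
Part (c) has just been proved, and (d) can be read off the formulas. Part (b) and the bound on $c_Y$ follow from $|c_Y|\leq B\epsilon^M$, as a bounded number of attached clusters are centred in a tile.

For (a), expand each $\hat K(I',\cdot)$ in \eqref{eq:K'} as a sum over coloured fine mosaics. By Lemma \ref{lem:geometry}(b), applied at both scales, there are at most $B^{|J|}$ terms. Call \emph{faults} of a term its fine islands $I_i$ and its selected clusters. Let $q\geq1$ be their number, and let $h=\sum_i|I_i|$. The term has modulus at most $B^{|J|}\epsilon^{qM+h}$. The region $J$ is covered by its coarse islands and the selected clusters, and a cluster has size at most $16$. So \eqref{eq:size} gives
\[ |J|\leq100\,q+100\,h/L \, . \]
We claim that if $q\geq2$, or if $q=1$ and $h\geq t$, then
\begin{equation} \label{eq:gain}
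qM+h\geq\tfrac32\left(M+|J|\right) .
\end{equation}
Indeed, since $L\geq300$, the right-hand side is at most $900+150q+h/2$. Thus \eqref{eq:gain} holds as soon as $450q+h/2\geq900$, which is true in both cases.

It remains to treat the terms whose only fault is a selected cluster or a fine island of size less than $t$. In the first case the mosaic of $J$ has no island, so $J$ is that cluster. In the second case it has no tile, and these terms add up to $\varphi_J\hat K_1(J,\cdot)$. By Lemma \ref{lem:first}, both kinds occur only when $J$ is a cluster, and their total is
\[ \sum c_J\Big(\varphi_J-\prod_{Q'\subset J}\varphi_{Q'}\Big)\prod_{Q'\subset J}A\,\hat u_{Q'} \, . \]
Each $\varphi$ here is within $B\epsilon^M$ of $1$. The total is therefore at most $B\epsilon^{2M}$, and $2M\geq\frac32(M+16)$.

Altogether $|K'(J,\cdot)|\leq B^{|J|}\epsilon^{3(M+|J|)/2}$, which gives (a) as soon as $B\epsilon^{1/4}\leq1$.
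\end{proof}

\section{Consequence: Power-law correlations in an open set of PEPS} \label{sec:peps}

We fix $\epsilon_0>0$, small enough in terms of $L$ only, and set $\epsilon_k=\epsilon_0^{(5/4)^k}$. Then $\epsilon_k$ satisfies the hypothesis of Theorem \ref{th:rg} at scale $L^k$ for every $k$. Moreover $\sum_{j\geq k}\epsilon_j=O(\epsilon_k)$ and $\sum_k64^k\epsilon_k=O(\epsilon_0)$. Implied constants depend on $L$ and on the observables under consideration. For the observable $\hat S$ defined below, they depend on $L$ only.

\subsection{From PEPS to mosaics} \hfill\par\smallskip

Assume that $D\geq|\cC|$ and $d\geq\max(D^4,2|\cC|^4)$. This holds if $D\geq D_0:=2|\cC|$ and $d\geq D^4$. Label some bond basis vectors by the colours, and some physical basis vectors by the pairs $(\sigma,S)$. Define
\[ \chi_0\ket\sigma=\sum_{S=\pm1}\sqrt{A(\sigma,S)}\,\ket{\sigma,S} \, , \qquad \hat S\ket{\sigma,S}=S\ket{\sigma,S} \, , \]
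both maps being zero on the remaining basis vectors. With $\eta=\epsilon_0^{M+9}/(4D^2)$, our open set is
\[ \mathcal U=\left\{\chi\text{ injective}\ :\ \|\chi-\chi_0\|_\infty<\eta/4\right\} . \]
It is non-empty because injective maps are dense when $d\geq D^4$. We fix $\chi\in\mathcal U$.

Let $X,X'$ be local observables supported in a square $R$ that contains the site $0$. We will insert in the PEPS on a square $V$ one of the following operators $T$:
\begin{enumerate}
\item[(i)] $\Id$;
\item[(ii)] $\Id+\lambda\tau_xX$, or $(\Id+\lambda\tau_xX)(\Id+\lambda\tau_{x'}X')$, where $\lambda$ is real and the \emph{marks} $x+R$, $x'+R$ are subsets of $V$ with no site in common;
\item[(iii)] $\exp(\lambda\Xi_V)$, where $\lambda$ is complex and $\Xi_V=\sum_{x+R\subset V}\tau_xX$.
\end{enumerate}

\begin{lemma} \label{lem:start}
There is $\lambda_0=\lambda_0(X,X')>0$ such that, for $|\lambda|\leq\lambda_0$ and all colours $\sigma$ on $\partial V$,
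\[ \bra\sigma\Gamma_V^*\,T\,\Gamma_V\ket\sigma=Z(V,\sigma) \]
for an $\epsilon_0$-small model at scale $1$, with $u=1$, that does not depend on $V$. The model is translation-invariant in cases (i) and (iii), and real in cases (i) and (ii). In case (ii), each observable affects only the weights of pieces containing a site of its mark.

In case (ii) with $X=X'=\hat S$, the same holds with $\lambda=1/10$, except that $u(S)=1+\lambda S$ on the marked sites.
\end{lemma}

\begin{proof}
In case (i), the left-hand side is the expectation of $\bigotimes\chi^*\chi$ in the product of $\ket\sigma$ and of the vectors $\sum_c\ket{cc}$. The operator $\chi_0^*\chi_0$ is diagonal, with entries $\sum_SA(\sigma,S)$, and $\|\chi^*\chi-\chi_0^*\chi_0\|_\infty\leq\eta$. Expand the product accordingly, and call tiles the sites that carry $\chi_0^*\chi_0$. Each port borders a tile or lies on $\partial V$, so it carries the same colour in the ket and in the bra. This gives \eqref{eq:Z}, where $K(I,\cdot)$ is the contraction of the error operators over the bonds inside $I$. For an island with $j$ sites, it is real and has modulus at most $(D^2\eta)^j$.

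For $\hat S$, we use $\chi_0^*(\Id+\lambda\hat S)\chi_0$ as the diagonal part on the marked sites, and the same bounds hold. For other observables in case (ii), we expand $T$ as well. When a term $\lambda\tau_xX$ is chosen, we put all sites of $x+R$ in an island without expanding them.

In case (iii) we proceed in the same way. In the power series of $\exp(\lambda\Xi_V)$, group the monomials according to the set $\mathcal X$ of translates of $X$ that occur in them. The sum in each group factorizes over families of translates with disjoint supports, and has norm at most $(e^{|\lambda|\|X\|_\infty}-1)^{|\mathcal X|}$.

An island with $j$ sites contains at most $4^j$ choices of observables. So for small $\lambda$, its weight is at most $(4D^2\eta)^j=\epsilon_0^{(M+9)j}$ in all cases. Since $|I|\leq9j$, the model is $\epsilon_0$-small.
\end{proof}

Let $V_n=[0,L^n]^2$. Fix a valid quadruple $\sigma^*$ with address $(0,0)$, for instance the one whose bits all vanish. Then $A(\sigma^*,\pm1)=1/2$. Applying $\cE$ to a function of the boundary colours of $V_n$ a total of $n$ times, and evaluating at $\sigma^*$, amounts to summing this function against a non-negative weight $\nu_n$. Define
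\[ \mathcal Z_n(T)=\sum_\sigma\nu_n(\sigma)\bra\sigma\Gamma_{V_n}^*\,T\,\Gamma_{V_n}\ket\sigma \, , \qquad \phi_n(T)=\mathcal Z_n(T)/\mathcal Z_n(\Id) \, . \]
By injectivity $\mathcal Z_n(\Id)>0$, and $\phi_n$ is a state supported in the range of $\Gamma_{V_n}$. We analyse these states first and return to the torus afterwards.

\subsection{Iterating the renormalization map} \hfill\par\smallskip

\begin{lemma} \label{lem:homogeneous}
In cases (i) and (iii), Theorem \ref{th:rg} can be iterated indefinitely, with parameters $\gamma_k=1+O(\epsilon_k)$. The model at scale $L^k$ is translation-invariant and $\epsilon_k$-small, and satisfies $|u-1|\leq\epsilon_k$. In particular $\mathcal Z_n(T)\neq0$.
\end{lemma}

\begin{proof}
Suppose that this holds at scale $L^k$, and write $u(S)=u_0+u_1S$. By \eqref{eq:bar}, a square at position $p$ has $\bar u(S')=u_0+s(p)u_1S'/2$. As the signs $s(p)$ are balanced,
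\[ \prod_{Q\subset Q'}\bar u_Q(S')=u_0^{15L^2/16}\left(u_0^2-u_1^2/4\right)^{L^2/32} \]
does not depend on $S'$. Take this number as $\gamma_k$. Parts (a), (b) and (d) of Theorem \ref{th:rg} give the claim at scale $L^{k+1}$.

At scale $L^n$, the square $V_n$ has only two mosaics. Hence
\begin{equation} \label{eq:top}
\mathcal Z_n(T)=\prod_{k<n}\zeta_k(V_n)\times\Big(\frac{u_{V_n}(1)+u_{V_n}(-1)}{2}+K(V_n,\sigma^*)\Big) \, ,
\end{equation}
and no factor vanishes.
\end{proof}

In case (ii) we use the parameters $\gamma_k$ of case (i). Call a square of side $L^k$ \emph{marked} if it is within distance $2L^k$ of a mark. By Theorem \ref{th:rg}(d) and induction, an observable affects, at scale $L^k$, only the weights of squares and regions within distance $2L^k$ of its mark. Let $k_0$ be the least integer such that the side of $R$ is at most $L^{k_0}$. For $k\geq k_0$, each $L^k$-grid has at most $100$ marked squares.

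The flow of the marked weights is best described with an auxiliary random process. Subdivide $V_n$ into squares of side $L^k$ for each $k\leq n$, so that each square $Q\neq V_n$ has a parent $Q'$ and a position $p$ in it. Give $V_n$ a uniformly random spin. Given the spins at scale $L^{k+1}$ and above, draw those at scale $L^k$ independently, with
\[ \E[S_Q\mid S_{Q'}]=\tfrac12s(p)S_{Q'} \, . \]
All these spins have mean zero. Let $\cF_k$ be the $\sigma$-algebra generated by the spins at scale $L^k$ and above. Set
\[ F_k=\prod_Qu_Q(S_Q) \, , \]
the product being over the marked squares of side $L^k$ in the subdivision of $V_n$.

\begin{lemma} \label{lem:marked}
There is $\lambda=\lambda(X,X')>0$, equal to $1/10$ for $X=X'=\hat S$, such that in case (ii) the model at scale $L^k$ is $\epsilon_k$-small for all $k$. For $k_0\leq k<n$,
\begin{equation} \label{eq:martingale}
F_{k+1}=\E[F_k\mid\cF_{k+1}]+O(\epsilon_k) \, .
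\end{equation}
If moreover the marks are at distance more than $3L^k$ from $\partial V_n$, then
\begin{equation} \label{eq:expectation}
\phi_n(T)=\E F_k+O(\epsilon_k) \, .
\end{equation}
\end{lemma}

\begin{proof}
To continue the iteration we only need to maintain $|u_Q-1|\leq1/2$. Let $\Pi_k$ be the maximum, over all $L^k$-grids, of the product of $1+\max|u_Q-1|$ over the marked squares of the grid. For $\hat S$ we have $k_0=0$ and $\Pi_0\leq1.21$. For other observables, we choose $\lambda$ so small that $|u_Q-1|\leq2\epsilon_k$ at all scales $L^k$ with $k\leq k_0$. This is possible by continuity, since by locality only finitely many relative positions of $Q$ and the marks matter. Then $\Pi_{k_0}\leq1.21$ as well.

For $k\geq k_0$, Theorem \ref{th:rg}(b) and Lemma \ref{lem:homogeneous} give
\begin{equation} \label{eq:marked}
u'_{Q'}=(1+O(\epsilon_k))\prod_{Q\subset Q'\text{ marked}}\bar u_Q \, ,
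\end{equation}
with a constant depending only on $L$. As $\bar u_Q$ is an average of $u_Q$, we get $\Pi_{k+1}\leq(1+O(\epsilon_k))\Pi_k$. So $\Pi_k\leq3/2$ for all $k\geq k_0$, which proves the first claim. The parent of a marked square is marked, and $\bar u_Q(S_{Q'})=\E[u_Q(S_Q)\mid\cF_{k+1}]$. Thus \eqref{eq:marked} also gives \eqref{eq:martingale}.

Now divide \eqref{eq:top} for $T$ by \eqref{eq:top} for $\Id$. For $j<k$ the factors $\zeta_j(V_n)$ cancel exactly, because the clusters centred on $\partial V_n$ are too far from the marks. For $j\geq k$, only a bounded number of these clusters are affected, so the ratio is $1+O(\epsilon_j)$. Hence $\phi_n(T)=\E F_n+O(\epsilon_k)$, and \eqref{eq:expectation} follows from \eqref{eq:martingale}.
\end{proof}

\subsection{One-point and two-point functions} \hfill\par\smallskip

Consider first a single mark $x+R$ far from $\partial V_n$. Let $Q_k(x)$ be the square of side $L^k$ in the subdivision that contains the site $x$. Its position in its parent is the digit $x_k$.

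For $k>k_0$, the marked squares of side $L^{k-1}$ are within a few squares of $Q_{k-1}(x)$. Those whose position is in $\Sigma$ are far from the sides of their parent, which must then be $Q_k(x)$. The spins of the others are independent of $\cF_k$. Therefore
\begin{equation} \label{eq:mz}
\E[F_{k-1}\mid\cF_k]=1+\lambda\left(m_k(X,x)+z_k(X,x)\,S_{Q_k(x)}\right)
\end{equation}
for bounded real numbers $m_k,z_k$. By translation covariance, these depend only on $x$ modulo $L^k$, so we view them as functions on $\Omega$. By \eqref{eq:martingale}, the right-hand side of \eqref{eq:mz} equals $F_k+O(\epsilon_{k-1})$. Conditioning on $\cF_{k+1}$ gives
\begin{equation} \label{eq:flow}
m_{k+1}(X,a)=m_k(X,a)+O(\epsilon_{k-1}) \, , \qquad z_{k+1}(X,a)=\tfrac12s(a_k)\,z_k(X,a)+O(\epsilon_{k-1}) \, .
\end{equation}
Under the Haar measure, $a_k$ is independent of $z_k(X,a)$, and $s(a_k)^2$ has mean $1/16$. It follows that
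\begin{equation} \label{eq:z-upper}
\sup_a|z_k(X,a)|=O(2^{-k}) \, , \qquad \|z_k(X,\cdot)\|_{L^2(\Omega)}=O(8^{-k}) \, .
\end{equation}
For $\hat S$ we have $z_1(\hat S,a)=s(a_0)/2$. So \eqref{eq:flow} gives, uniformly in $k\geq1$ and $a$,
\begin{equation} \label{eq:z-lower}
2^kz_k(\hat S,a)=\prod_{j<k}s(a_j)+O(\epsilon_0) \, .
\end{equation}

\begin{proposition} \label{prop:states}
There are states $\omega_a$, weakly continuous in $a\in\Omega$ and satisfying $\omega_a\circ\tau_x=\omega_{a+x}$, such that for every local observable $X$,
\begin{equation} \label{eq:average}
\lim_{n\to\infty}L^{-2n}\phi_n(\Xi_{V_n})=\omega(X):=\int_\Omega\omega_a(X)\,da \, .
\end{equation}
If $k>k_0$ and $|y|\geq L^k$, then
\begin{equation} \label{eq:cov-upper}
|\Cov_{\omega_a}(X,\tau_yX')|\leq|z_k(X,a)\,z_k(X',a+y)|+O(\epsilon_{k-1}) \, .
\end{equation}
For all $k\geq1$,
\begin{equation} \label{eq:cov-exact}
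\Cov_{\omega_a}(\hat S,\tau_{L^ke_1}\hat S)=\tfrac14s(a_k)s(a_k+e_1)\,z_k(\hat S,a)^2+O(\epsilon_{k-1}) \, .
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:flow}, $m_k(X,\cdot)$ converges uniformly to a continuous function $a\mapsto\omega_a(X)$. By \eqref{eq:expectation} and \eqref{eq:mz}, we have $\phi_n(\tau_xX)=m_k(X,x)+O(\epsilon_{k-1})$ when $x$ is at distance at least $L^k$ from $\partial V_n$. Averaging over $x$ gives \eqref{eq:average}. It also follows that
\[ \omega_a=\lim_n\phi_n\circ\tau_{x^{(n)}} \]
for any sites $x^{(n)}\in V_n$ that tend to $a$ in $\Omega$ while their distance to $\partial V_n$ tends to infinity. Hence $\omega_a$ is a state, and the covariance relation holds.

Now take two marks, at $x$ and $x+y$, with $|y|\geq L^k$. No square of side $L^{k-1}$ is marked by both. By locality, $F_{k-1}$ is then exactly the product of the two functions $F_{k-1}$ associated with each mark alone. These two factors are conditionally independent given $\cF_k$. So \eqref{eq:expectation} and \eqref{eq:mz} yield, far from $\partial V_n$,
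\[ \Cov_{\phi_n}(\tau_xX,\tau_{x+y}X')=z_k(X,x)\,z_k(X',x+y)\,\E\left[S_{Q_k(x)}S_{Q_k(x+y)}\right]+O(\epsilon_{k-1}) \, . \]
Passing to the limit gives \eqref{eq:cov-upper}.

If $y=L^ke_1$, then $z_k(\hat S,x+y)=z_k(\hat S,x)$, and $Q_k(x)$, $Q_k(x+y)$ are neighbours. If they have the same parent, the expectation above is $s(x_k)s(x_k+e_1)/4$. Otherwise their positions are outside $\Sigma$, and both this expression and the expectation vanish. This proves \eqref{eq:cov-exact}.
\end{proof}

\begin{proof}[Proof of parts (2) and (3) of Theorem \ref{th:main}, for the state $\omega$ of \eqref{eq:average}]
Set
\[ b(y)=\int\omega_a(X)\,\omega_{a+y}(X')\,da \, , \qquad r(y)=\int\Cov_{\omega_a}(X,\tau_yX')\,da \, . \]
The function $b$ extends continuously to $\Omega$, so it is a uniform limit of periodic functions. For $L^k\leq|y|<L^{k+1}$ and $k>k_0$, the estimates \eqref{eq:z-upper} and \eqref{eq:cov-upper} give $\Cov_{\omega_a}(X,\tau_yX')=O(4^{-k})$. By the Cauchy--Schwarz inequality they also give $r(y)=O(64^{-k})$. As $L^\alpha=64$, these are the two upper bounds.

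Let $\Sigma'=\Sigma\cap(\Sigma-e_1)$. The product $s(p)s(p+e_1)$ equals $-1$ on this rectangle, which has density at least $1/32$, and vanishes elsewhere. By \eqref{eq:z-lower}, $z_k(\hat S,a)^2\geq4^{-k}/2$ whenever $a_0,\ldots,a_{k-1}\in\Sigma$, an event of probability $16^{-k}$. Integrating \eqref{eq:cov-exact}, we find for $X=X'=\hat S$ and all $k\geq1$
\[ r(L^ke_1)\leq-\frac{64^{-k}}{256}+O(\epsilon_{k-1})\leq-\frac{64^{-k}}{512} \, . \]

It remains to show that the $\omega_a$ are distinct. Suppose that $\omega_{a'}=\omega_{a''}$ with $a'\neq a''$. By covariance and continuity, $a'-a''$ is a period of $a\mapsto\omega_a$. So is $c=L(a'-a'')$, which is non-zero. Let $k\geq1$ be the index of its first non-zero digit. The rectangle $\Sigma'$ has no non-zero period modulo $L$. We can therefore choose $a$ with $a_0,\ldots,a_{k-1}\in\Sigma$, $a_k\in\Sigma'$ and $a_k+c_k\notin\Sigma'$. By \eqref{eq:z-lower} and \eqref{eq:cov-exact}, the quantity $4^{k+1}\Cov(\hat S,\tau_{L^ke_1}\hat S)$ equals $-1+O(\epsilon_0)$ in $\omega_a$ and $O(\epsilon_0)$ in $\omega_{a+c}$. This is a contradiction.
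\end{proof}

\subsection{The case of periodic boundary conditions} \hfill\par\smallskip

So far we have used one particular boundary condition. Injectivity allows us to remove this restriction for spatial averages.

\begin{proposition} \label{prop:boundary}
Let $\psi_n$ be any states supported in the ranges of the maps $\Gamma_{V_n}$. Then $L^{-2n}\psi_n(\Xi_{V_n})\to\omega(X)$ for every local observable $X$.
\end{proposition}

\begin{proof}
Write $N=L^n$, $V=V_n$, and let $V^-$ be $V$ without its outer layer of sites. Below, $C$ depends on $\chi$ and $X$ but not on $n$.

The density matrix of $\psi_n$ is $\Gamma_V\nu\Gamma_V^*$ for some operator $\nu\geq0$. Let $T\geq0$ be supported in $V^-$. In $\psi_n(T)$, each site of the outer layer contributes the operator $\chi^*\chi$, which lies between two positive multiples of $\Id$. Replacing all these operators by $\Id$ changes the value by a factor between $e^{-CN}$ and $e^{CN}$. The result is $\Tr\nu$ times a functional of $T$ that does not depend on $\nu$. The same applies to $\phi_n$. Comparing with the case $T=\Id$, we obtain
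\begin{equation} \label{eq:domination}
\psi_n(T)\leq e^{CN}\phi_n(T) \, .
\end{equation}

Let $\Xi=\Xi_V$ and $\Xi^-=\Xi_{V^-}$. Their difference is a sum of $O(N)$ translates of $X$. The $j$-fold commutator of $\Xi$ with one translate has norm at most $C^jj!\|X\|_\infty$. So $\|e^{\lambda\Xi}(\Xi-\Xi^-)e^{-\lambda\Xi}\|_\infty\leq CN$ for small $\lambda$. Differentiating $e^{\lambda\Xi^-}e^{-\lambda\Xi}$ in $\lambda$, we deduce from Gr\"onwall's lemma that its norm is at most $e^{CN}$. Applying this with $\lambda/2$ gives $e^{\lambda\Xi^-}\leq e^{CN}e^{\lambda\Xi}$ for small real $\lambda$. By Jensen's inequality and \eqref{eq:domination},
\[ \lambda\psi_n(\Xi^-)\leq\log\psi_n\big(e^{\lambda\Xi^-}\big)\leq CN+\log\phi_n\big(e^{\lambda\Xi}\big) \, . \]

By Lemma \ref{lem:homogeneous}, the entire function $\lambda\mapsto\phi_n(e^{\lambda\Xi})$ has no zero in the disc $|\lambda|\leq\lambda_0$, where its modulus is at most $e^{CN^2}$. The Borel--Carath\'eodory inequality, applied to its logarithm, gives
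\[ \log\phi_n\big(e^{\lambda\Xi}\big)\leq\lambda\phi_n(\Xi)+C\lambda^2N^2 \]
for real $|\lambda|\leq\lambda_0/2$. Combine the last two displays, divide by $N^2$ and use \eqref{eq:average}. Letting $n\to\infty$, and then $\lambda\to0$ from each side, proves the claim.
\end{proof}

\begin{proof}[Proof of part (1) of Theorem \ref{th:main}]
Let $\psi$ be a limit point of the torus states. It is translation-invariant, and its restriction to each $V_n$ is supported in the range of $\Gamma_{V_n}$. By Proposition \ref{prop:boundary}, $\psi=\omega$.
\end{proof}

\section{Further implications} \label{sec:implications}

\subsection{Parent Hamiltonians and random PEPS} \hfill\par\smallskip

\begin{proof}[Proof of part (4) of Theorem \ref{th:main}]
Suppose that the gap of the parent Hamiltonian is bounded below along a sequence of tori of growing size. By Theorems \ref{th:parent} and \ref{th:clustering} and part (1), the function
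\[ \Cov_\omega(\hat S,\tau_y\hat S)=\big(b(y)-\omega(\hat S)^2\big)+r(y) \]
decays exponentially. The first term is then almost periodic and tends to $0$, so it vanishes. Thus $r$ decays exponentially, contrary to part (2).

Now fix $a\in\Omega$ and $k\geq1$. There is a site $x$ such that the first $k$ digits of $a+x$ lie in $\Sigma$ and the next one lies in $\Sigma'$. By \eqref{eq:z-lower} and \eqref{eq:cov-exact},
\[ \left|\Cov_{\omega_a}(\tau_x\hat S,\tau_{x+L^ke_1}\hat S)\right|\geq4^{-k}/8=(L^k)^{-\alpha/3}/8 \, . \]
Hence $\omega_a$ violates the conclusion of Theorem \ref{th:clustering}.
\end{proof}

The last display also shows that the exponent $\alpha/3$ in part (3) cannot be improved.

\begin{corollary} \label{cor:random}
Let $L$ and $D_0$ be as in Theorem \ref{th:main}, let $D\geq D_0$ and $d\geq D^4$, and let $\chi$ have independent, identically distributed complex Gaussian entries. Then, with positive probability, its translation-invariant PEPS satisfies (1)--(4).
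\end{corollary}

\begin{proof}
The law of $\chi$ has a positive density, and $\mathcal U$ is open and non-empty.
\end{proof}

In particular, for $D\geq D_0$, the high-probability statements of \cite{LPG} on the parent Hamiltonian gap of random PEPS and on their size-independent correlation length cannot be turned into almost sure ones, however large $d$ is. This remains true if the gap and the correlation length are allowed to depend on the tensor.

\subsection{A lattice quasicrystal at positive temperature} \hfill\par\smallskip

A function $\mathsf W:\cC^4\times\{\pm1\}\to(0,\infty)$ defines a classical model on $\Z^2$, with colours on bonds, spins on sites, and one Boltzmann factor $\mathsf W(\sigma,S)$ per site.

\begin{corollary} \label{cor:classical}
For every positive $\mathsf W$ close enough to $A$, this model has a unique translation-invariant Gibbs measure. It has uncountably many Gibbs measures that are invariant under no non-zero translation, and no extremal Gibbs measure that is invariant under a finite-index subgroup of $\Z^2$.
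\end{corollary}

\begin{proof}
Take $D=|\cC|$ and $d=2D^4$. The tensor $\chi\ket\sigma=\sum_S\sqrt{\mathsf W(\sigma,S)}\ket{\sigma,S}$ is injective and belongs to $\mathcal U$. Measuring $\Gamma_V\ket\sigma$ in the product basis gives the Gibbs distribution in $V$ with boundary colours $\sigma$. So the restrictions of the $\omega_a$ to diagonal observables are Gibbs measures. They are pairwise distinct, since we distinguished them using $\hat S$ only. By covariance, none of them has a non-zero period.

Every Gibbs measure is, inside $V_n$, a mixture of these finite-volume distributions. By Proposition \ref{prop:boundary}, its spatial averages converge to those of $\omega$. This gives uniqueness among translation-invariant Gibbs measures.

Finally, suppose that an extremal Gibbs measure is invariant under $q\Z^2$. Its average over translations is $\omega$, and its covariances tend to $0$ by extremality \cite[Chapter 7]{Geo}. So for each diagonal $X=X'$, the function $b$ of Theorem \ref{th:main} is $q\Z^2$-periodic. Then
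\[ \int\big(\omega_a(X)-\omega_{a+qe_1}(X)\big)^2da=2\big(b(0)-b(qe_1)\big)=0 \, . \]
By continuity, $\omega_a$ and $\omega_{a+qe_1}$ agree on all diagonal observables, which is a contradiction.
\end{proof}

This covers a fixed Hamiltonian at all low temperatures. Add a variable $j\in\{0,1,2,3\}$ on each site, with energy $0$ if $j<4A(\sigma,S)$ and $1$ otherwise. Averaging the Boltzmann factor over $j$ at inverse temperature $\beta$ gives $\mathsf W=A+e^{-\beta}(1-A)$, which tends to $A$ as $\beta\to\infty$.

\subsection{Closing comments} \hfill\par\smallskip

Our construction says nothing about small bond dimensions, since the tiles must be numerous enough to describe their own rules. It would be interesting to know whether critical tensors have measure zero for $D=2$, and more generally to find the least $D$ for which they do not.

The critical states obtained here also break translation symmetry. We do not know whether there is an open set of tensors with power-law correlations and no long-range order, that is, with constant $b$ for all observables. The floating phases of \cite{Bak} and the multi-component bosons of \cite{PMN} are natural candidates. Both have marginal perturbations, whereas our proof relies on the very fast decay of all island weights under renormalization.

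\begin{thebibliography}{99}

\bibitem{Bak} P.~Bak, Commensurate phases, incommensurate phases and the devil's staircase, \emph{Rep. Prog. Phys.} 45 (1982).

\bibitem{BY} D.~Brydges and H.-T.~Yau, Grad $\phi$ perturbations of massless Gaussian fields, \emph{Commun. Math. Phys.} 129 (1990).

\bibitem{CMPS} J.~I.~Cirac, S.~Michalakis, D.~P\'erez-Garc\'{\i}a and N.~Schuch, Robustness in projected entangled pair states, \emph{Phys. Rev. B} 88 (2013).

\bibitem{DRS} B.~Durand, A.~Romashchenko and A.~Shen, Fixed-point tile sets and their applications, \emph{J. Comput. Syst. Sci.} 78 (2012).

\bibitem{vEM} A.~C.~D.~van Enter and J.~Mi\k{e}kisz, Breaking of periodicity at positive temperatures, \emph{Commun. Math. Phys.} 134 (1990).

\bibitem{vEMZ} A.~C.~D.~van Enter, J.~Mi\k{e}kisz and M.~Zahradn\'{\i}k, Nonperiodic long-range order for fast-decaying interactions at positive temperatures, \emph{J. Stat. Phys.} 90 (1998).

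\bibitem{FNW} M.~Fannes, B.~Nachtergaele and R.~F.~Werner, Finitely correlated states on quantum spin chains, \emph{Commun. Math. Phys.} 144 (1992).

\bibitem{FS} J.~Fr\"ohlich and T.~Spencer, The Kosterlitz--Thouless transition in two-dimensional abelian spin systems and the Coulomb gas, \emph{Commun. Math. Phys.} 81 (1981).

\bibitem{Gac} P.~G\'acs, Reliable cellular automata with self-organization, \emph{J. Stat. Phys.} 103 (2001).

\bibitem{Geo} H.-O.~Georgii, \emph{Gibbs measures and phase transitions}, de Gruyter, 1988.

\bibitem{Gon} S.~Gonz\'alez-Garc\'{\i}a, S.~Sang, T.~H.~Hsieh, S.~Boixo, G.~Vidal, A.~C.~Potter and R.~Vasseur, Random insights into the complexity of two-dimensional tensor network calculations, arXiv:2307.11053.

\bibitem{HK} M.~B.~Hastings and T.~Koma, Spectral gap and exponential decay of correlations, \emph{Commun. Math. Phys.} 265 (2006).

\bibitem{ISW} Y.~Ishai, A.~Sahai and D.~Wagner, Private circuits: securing hardware against probing attacks, in \emph{Advances in Cryptology, CRYPTO 2003}.

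\bibitem{KR1} T.~Kennedy and S.~Rychkov, Tensor RG approach to high-temperature fixed point, \emph{J. Stat. Phys.} 187 (2022).

\bibitem{KR2} T.~Kennedy and S.~Rychkov, Tensor renormalization group at low temperatures: discontinuity fixed point, \emph{Ann. Henri Poincar\'e} 25 (2024).

\bibitem{LPG} C.~Lancien and D.~P\'erez-Garc\'{\i}a, Correlation length in random MPS and PEPS, \emph{Ann. Henri Poincar\'e} 23 (2022), arXiv:1906.11682.

\bibitem{Mid} S.~Midha, Y.~F.~Zhang, D.~Malz, D.~A.~Abanin and S.~Gopalakrishnan, Algorithmic locality of quantum tensor network belief propagation, arXiv:2604.21919.

\bibitem{Mie} J.~Mi\k{e}kisz, A microscopic model with quasicrystalline properties, \emph{J. Stat. Phys.} 58 (1990).

\bibitem{NS} B.~Nachtergaele and R.~Sims, Lieb--Robinson bounds and the exponential clustering theorem, \emph{Commun. Math. Phys.} 265 (2006).

\bibitem{PVCW} D.~P\'erez-Garc\'{\i}a, F.~Verstraete, J.~I.~Cirac and M.~M.~Wolf, PEPS as unique ground states of local Hamiltonians, \emph{Quantum Inf. Comput.} 8 (2008), arXiv:0707.2260.

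\bibitem{PS} S.~A.~Pirogov and Ya.~G.~Sinai, Phase diagrams of classical lattice systems, \emph{Theor. Math. Phys.} 25 (1975).

\bibitem{PMN} E.~Plamadeala, M.~Mulligan and C.~Nayak, Perfect metal phases of one-dimensional and anisotropic higher-dimensional systems, \emph{Phys. Rev. B} 90 (2014).

\bibitem{Sca} G.~Scarpa, A.~Moln\'ar, Y.~Ge, J.~J.~Garc\'{\i}a-Ripoll, N.~Schuch, D.~P\'erez-Garc\'{\i}a and S.~Iblisdir, Projected entangled pair states: fundamental analytical and numerical limitations, \emph{Phys. Rev. Lett.} 125 (2020).

\bibitem{Sip} M.~Sipser, \emph{Introduction to the theory of computation}, 3rd edition, Cengage, 2013.

\bibitem{VWPC} F.~Verstraete, M.~M.~Wolf, D.~P\'erez-Garc\'{\i}a and J.~I.~Cirac, Criticality, the area law, and the computational power of projected entangled pair states, \emph{Phys. Rev. Lett.} 96 (2006).

\end{thebibliography}

\end{document}
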